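# EXTENSION OF PARAMETRICALLY WELL-POSED QUASIVARIATIONAL-LIKE INEQUALITIES WITH REGULAR CONSTRAINTS IN $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when parametrically well-posed families of quasivariational-like inequalities extend from closed neighborhood retracts to the whole parameter space. The data are continuous and concave on a convex body in $\mathbb R^n$, $n\ge2$, the kernel is injective in its second variable, and the constraint mapping is regular, with connected feasible set $M$. We determine the weak homotopy type of the space of well-posed problems. It follows that all such families extend if $M$ is contractible or homotopy equivalent to $S^{n-1}$. Otherwise, let $\pi_k(M)$ be the first nontrivial homotopy group. Then all families extend if and only if there are at most $2k-1$ parameters, except that the bound is $2k$ when $k$ is odd and $\pi_k(M)$ is cyclic of odd order.

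2020 Mathematics Subject Classification: 49K40, 49J40, 55P25.

Keywords and phrases: parametric well-posedness, quasivariational-like inequalities, extension theorem, feasible set, homotopy fibre.

## 1. Introduction

A problem is well-posed in the sense of Tykhonov [1] if it has one solution and its approximate solutions converge to that solution. Zolezzi [2] allowed the problem to vary with a parameter. This idea was carried over to variational inequalities in [3, 4], and quasivariational problems were treated in [5-7]. In 2011, Wang and Cheng [8] studied families of quasivariational-like inequalities in which the parameter enters the function $f$, while the constraint mapping $F$ and the kernel $\eta$ stay fixed. For continuous concave data on a compact convex set, their Theorems 3.3 and 4.3 show that every family is parametrically well-posed in generalized sense, and that parametric well-posedness amounts to unique solvability.

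These works test a given family. We consider a problem of Tietze type: *if a family is parametrically well-posed on a closed set of parameters, can it be extended to a parametrically well-posed family on the whole space, with the same $F$ and $\eta$?* The first case is whether two well-posed problems can be joined through well-posed problems. Linear interpolation does not answer this, because it destroys uniqueness. To our knowledge the question has not been studied.

We answer it in $\mathbb R^n$, $n\ge2$, for the data of [8, Theorem 4.3], assuming that $\eta(u,\cdot)$ is injective, that $F$ is regular (Definition 2.3), and that the given parameter set is a neighborhood retract. Under these assumptions only the homotopy type of the feasible set $M=\{u:u\in F(u)\}$ matters, and Theorem 4.1 gives the exact number of parameters up to which all families extend. Any two well-posed problems can be joined. In the plane, extension is always possible if $M$ has at most one hole, and it fails for two parameters if $M$ has more. In higher dimensions it can fail even for a family whose solution does not depend on the parameter.

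The closest earlier results belong to parametrized fixed point theory. Browder [9] and Solan and Solan [10] found continua of fixed points, and Schirmer [11] realized prescribed sets as fixed point sets of homotopies. The idea that fixed points of a family carry stable homotopy information is due to Dold [12], and Klein and Williams [13] developed obstructions to removing them in a stable range. Here exactly one solution must be kept, the constraint moves, and no dimension range is imposed. Our tools are classical: the proximal mapping of an equilibrium problem (see [14]), Alexander's rescaling trick, Spanier-Whitehead duality [15] and the Kahn-Snaith splitting [16, 17].

## 2. Preliminaries

Let $X$ be a real Banach space, and let $K\subseteq\mathbb R^n$, $n\ge2$, be a compact convex set with nonempty interior. After a translation, $0\in K$. Let $F:K\to2^K$ be continuous with nonempty closed convex values. Let $\eta:K\times K\to\mathbb R^n$ be continuous, with $\eta(u,u)=0$ and $\eta(u,\cdot)$ injective for each $u$; an example is $\eta(u,v)=u-v$. For $x$ in a nonempty closed set $Y\subseteq X$, we consider the problem

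$(QVLI)_x$ Find $u\in F(u)$ such that $f(x,u,\eta(u,v))\le0$, $\forall v\in F(u)$.

We write $P_C$ for the metric projection onto a closed convex set $C$. All maps are continuous, and spaces of maps on compact sets carry the uniform topology.

**Definition 2.1.** A *family on $Y$* is a continuous function $f:Y\times K\times\mathbb R^n\to\mathbb R$ such that $f(x,u,0)=0$ and $f(x,u,\eta(u,\cdot))$ is concave on $K$ for all $x,u$.

**Definition 2.2** [8]. A family on $Y$ is *parametrically well-posed* if, for every $x\in Y$, the problem $(QVLI)_x$ has a unique solution $u_x$, and $u_i\to u_x$ whenever $x_i\to x$ in $Y$, $u_i\in K$, $\varepsilon_i\downarrow0$ and
$$d(u_i,F(u_i))\le\varepsilon_i,\qquad f(x_i,u_i,\eta(u_i,v))\le\varepsilon_i,\quad\forall v\in F(u_i).$$
Such a family is *extendable* if it is the restriction of a parametrically well-posed family on $X$.

**Definition 2.3.** Put $M=\{u\in K:u\in F(u)\}$ and $M^\circ=\{u\in K:u\in\operatorname{int}F(u)\}$. The mapping $F$ is *regular* if

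(i) $\operatorname{int}F(u)\ne\emptyset$ for all $u\in K$;

(ii) $M^\circ$ is a nonempty connected open set with Lipschitz boundary, and $M$ is its closure.

In our setting, (i) is equivalent to condition (i) of [8, Theorem 3.1]. By (ii), $M$ is a compact topological manifold with interior $M^\circ$ and collared boundary, so $M^\circ\subseteq M$ is a homotopy equivalence. **Except in Remark 4.2, $F$ is assumed to be regular.**

**Example 2.1.** The constant mapping $F\equiv K$ is regular. Next, let $M$ be the closure of any bounded connected Lipschitz domain containing $0$, and let $K\supseteq M$ be a ball centered at $0$. Let $\delta$ be the signed distance to $\partial M$, positive inside $M$. Then $0<|u|+\delta(u)\le\operatorname{radius}K$ on $K$, and
$$F(u)=\{v:|v|\le|u|+\delta(u)\}$$
is regular with feasible set $M$.

Let $\mathcal P$ be the convex set of maps $\phi:K\times K\to\mathbb R$ that are concave in the second variable and vanish on the diagonal. A *solution* of $\phi$ is a point $u\in F(u)$ with $\phi(u,\cdot)\le0$ on $F(u)$. Let $\mathcal W\subseteq\mathcal P$ consist of the $\phi$ having exactly one solution, denoted by $\operatorname{sol}\phi$. A family $f$ on $Y$ defines a map
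$$\Phi_f:Y\to\mathcal P,\qquad\Phi_f(x)(u,v)=f(x,u,\eta(u,v)).$$

**Lemma 2.1** (compare [8, Theorem 3.3]). *A family $f$ is parametrically well-posed if and only if $\Phi_f(Y)\subseteq\mathcal W$. The map $\operatorname{sol}:\mathcal W\to M$ is continuous.*

**Proof.** Let $\phi_i\to\phi$ in $\mathcal P$, $d(u_i,F(u_i))\to0$, and $\phi_i(u_i,\cdot)\le\varepsilon_i\to0$ on $F(u_i)$. By continuity of $F$, every cluster point of $\{u_i\}$ solves $\phi$. Since $K$ is compact, $u_i\to\operatorname{sol}\phi$ whenever $\phi\in\mathcal W$. Both assertions follow. □

**Lemma 2.2.** *Every map $Y\to\mathcal W$ equals $\Phi_f$ for some parametrically well-posed family $f$. If $Y$ is a retract of an open set $U\subseteq X$, then such a family is extendable if and only if $\Phi_f:Y\to\mathcal W$ is null-homotopic.*

**Proof.** The map $(u,v)\mapsto(u,\eta(u,v))$ is a homeomorphism of $K\times K$ onto a compact set $T$. Hence a map $Y\to\mathcal W$ prescribes $f$ continuously on $Y\times T$, and Tietze's theorem gives the first assertion.

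"⇒" This holds because $X$ is contractible.

"⇐" Let $r:U\to Y$ be a retraction and $H:U\times[0,1]\to\mathcal W$ a homotopy from $\Phi_f\circ r$ to a constant $\phi_0$. Choose $\lambda:X\to[0,1]$ equal to $0$ on $Y$ and to $1$ near $X\setminus U$. Put $\Phi(x)=H(x,\lambda(x))$ on $U$ and $\Phi(x)=\phi_0$ elsewhere. Then $f$ and $\Phi$ together define a continuous function on the closed set $(Y\times K\times\mathbb R^n)\cup(X\times T)$. Any Tietze extension of it is the required family. □

We use standard homotopy theory and obstruction theory as in [18]. A map is *$r$-connected* if it is bijective on $\pi_j$ for $j<r$ and surjective on $\pi_r$. Equivalently, its homotopy fibres are $(r-1)$-connected. Its relative homology then vanishes in degrees at most $r$.

For a pointed space $T$ put $T^{st}=\Omega^\infty\Sigma^\infty T$, and let $\iota:T\to T^{st}$ be the natural map. The groups $\pi_j(T^{st})$ are the stable homotopy groups of $T$. We recall three results for spaces of finite CW homotopy type.

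**(F)** (Freudenthal) If $T$ is $(k-1)$-connected, $k\ge1$, then $\iota$ is $(2k-1)$-connected.

**(D)** [15] Suppose that the slant product with a stable map $T\wedge T'\to S^d$ gives isomorphisms $\tilde H_i(T)\to\tilde H^{d-i}(T')$ for all $i$. Then the induced map $T^{st}\to\operatorname{Map}_*(T',(S^d)^{st})$ is a weak equivalence.

**(S)** [16, 17] For connected $T$ and any coefficients,
$$H_*(T^{st},T)\cong\bigoplus_{r\ge2}\tilde H_*(D_rT),\qquad D_rT=(E\Sigma_r)_+\wedge_{\Sigma_r}T^{\wedge r}.$$

## 3. The Space of Well-posed Quasivariational-like Inequalities

In this section, we describe $\mathcal W$ in terms of $M$. Fix a closed ball $D$ centered at $0$ with $K\subseteq\operatorname{int}D$, and a map $\chi:D\to[0,1]$ equal to $1$ on $K$ and to $0$ on $\partial D$. Put $N=D\setminus M^\circ$, which is a compact manifold with boundary. Alexander duality gives, for every abelian group $\pi$,
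$$H^j(N,\partial D;\pi)\cong\tilde H_{n-1-j}(M;\pi).\tag{3.1}$$

Let $\Gamma$ be the space of maps $N\to S^{n-1}$ that equal $u/|u|$ on $\partial D$. Define
$$\gamma:M^\circ\to\Gamma,\qquad\gamma(p)(u)=\frac{u-\chi(u)p}{|u-\chi(u)p|}.$$
The denominator does not vanish: on $K\cap N$ we have $u\ne p$, and outside $K$ we use $\chi(u)p\in K$. Since $M$ is connected, the groups (3.1) vanish for $j\ge n-1$. Obstruction theory therefore shows that $\Gamma$ is path-connected.

For $u\in K$, let $c(u)$ be the barycenter of $F(u)$. Then $c$ is continuous and $c(u)\in\operatorname{int}F(u)$. Extend it to $D$ by $\chi(u)c(P_Ku)$. The extension takes values in $K$, vanishes on $\partial D$, and has no fixed point in $N$.

Let $\mathcal V$ be the space of maps $b:M\to\mathbb R^n$ that have exactly one fixed point and equal $c$ on $\partial M$.

**Lemma 3.1.** *There is a homotopy equivalence $\beta:\mathcal V\to\mathcal W$ such that $\operatorname{sol}\beta(b)$ is the fixed point of $b$.*

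**Proof.** Let $\mathcal V^*\supseteq\mathcal V$ be the space of maps $b:M\to\mathbb R^n$ with exactly one fixed point and with $b(y)\in F(y)$ for $y\in\partial M$.

For any map $b$ satisfying this boundary condition, put $\bar b(u)=P_{F(u)}b(u)$. Then
$$b\text{ and }\bar b\text{ have the same fixed points.}\tag{3.2}$$
Indeed, the two maps agree on $\partial M$, and a point $u\in\operatorname{int}F(u)$ is the projection only of itself.

For $\phi\in\mathcal P$ and $u\in M$, put
$$\alpha(\phi)(u)=\operatorname*{argmax}_{v\in F(u)}\Big\{\phi(u,v)-\tfrac12|v-u|^2\Big\}.$$
The maximizer is unique, and it is continuous in $(\phi,u)$ by Berge's theorem. If $u$ solves $\phi$, then $\alpha(\phi)(u)=u$. Conversely, if $\alpha(\phi)(u)=u$ and $v\in F(u)$, concavity gives
$$t\phi(u,v)\le\phi(u,u+t(v-u))\le\tfrac12t^2|v-u|^2,\qquad0<t\le1,$$
so $\phi(u,v)\le0$. Thus $\alpha$ maps $\mathcal W$ into $\mathcal V^*$.

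Let $b\mapsto\hat b$ be a bounded linear extension operator from $M$ to $K$, which exists by the Borsuk-Dugundji theorem. Put
$$\beta(b)(u,v)=\langle u-\hat b(u),u-v\rangle.$$
Completing the square gives $\alpha\beta(b)=\bar b$. By (3.2), $\beta$ maps $\mathcal V^*$ into $\mathcal W$ and has the stated solution.

All maps on the segment from $b$ to $\bar b$ have the projection $\bar b$ and the same boundary values. By (3.2) they lie in $\mathcal V^*$, so $\alpha\beta\simeq\mathrm{id}$. The problems $\phi$ and $\beta\alpha(\phi)$ have the same image under $\alpha$. A common maximizer of two functions maximizes their convex combinations, so the segment between these problems lies in $\mathcal W$. Hence $\beta\alpha\simeq\mathrm{id}$.

It remains to show that $\mathcal V\subseteq\mathcal V^*$ is a homotopy equivalence. Attach an abstract collar to $M$, and put $M_\tau=M\cup(\partial M\times[0,\tau])$ for $0\le\tau\le1$. Stretching an inner collar gives a continuous family of homeomorphisms $h_\tau:M\to M_\tau$, with $h_0=\mathrm{id}$ and $h_\tau(y)=(y,\tau)$ on $\partial M$. For $b\in\mathcal V^*$ define $V$ on $M_1$ by
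$$V(u)=u-b(u)\quad(u\in M),\qquad V(y,t)=y-(1-t)b(y)-tc(y).$$
For $t>0$, the point $(1-t)b(y)+tc(y)$ lies in $\operatorname{int}F(y)$, whereas $y$ does not. So $V$ has exactly one zero, and it lies in $M$. Therefore
$$b_\tau(u)=u-V(h_\tau(u))$$
is a deformation of $\mathcal V^*$ with $b_0=b$ and $b_1\in\mathcal V$, and it preserves $\mathcal V$. □

We introduce two further spaces, both consisting of maps into $\mathbb R^n$ that are constant on $\partial D$ with value in $K$. Let $\mathcal U$ consist of such maps on $D$ that have exactly one fixed point, this point lying in $M^\circ$. Let $\mathcal E$ consist of such maps on $N$ that have no fixed point.

**Lemma 3.2.** (i) *The inclusion $M^\circ\to\mathcal U$ of the constant maps is a homotopy equivalence, whose inverse takes a map to its fixed point.*

(ii) *The restriction $\mathcal U\to\mathcal E$ is a Serre fibration, with fibre $\mathcal V$ over $c|_N$. Homotopies can be lifted without moving the fixed point.*

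**Proof.** (i) Let $b\in\mathcal U$ have fixed point $p$ and boundary value $q$. The point $p$ depends continuously on $b$, by compactness and uniqueness. Extend $b$ by $q$ outside $D$, and put
$$b_t(u)=p+t\Big(b\Big(p+\frac{u-p}t\Big)-p\Big)\quad(0<t\le1),\qquad b_0\equiv p.\tag{3.3}$$
The only fixed point of $b_t$ is $p$, and $b_t=p+t(q-p)\in K$ on $\partial D$. Since $\|b_t-p\|\le t\|b-p\|$, the deformation is continuous at $t=0$ as well. It retracts $\mathcal U$ onto the constant maps.

(ii) The fibre is identified with $\mathcal V$ by restriction to $M$. Let $B$ be a compact polyhedron, let $b:B\to\mathcal U$ be a map, and let $e_t:B\to\mathcal E$ be a homotopy starting at its restriction. The graph of the fixed point is compact in $B\times M^\circ$. Choose an open neighborhood $O$ of it with $\overline O\subseteq B\times M^\circ$.

On $(B\times D)\setminus O$, the map $u-b$ takes values in $\mathbb R^n\setminus\{0\}$. By Borsuk's homotopy extension theorem, it is the initial map of a nowhere vanishing homotopy $V_t$ that equals $u-e_t$ on $B\times N$ and is stationary on $\partial O$. Put $V_t=u-b$ on $O$. Then $u-V_t$ is the required lift. □

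**Theorem 3.1.** *Let $F$ be regular. Then $\mathcal W$ is weakly equivalent to the homotopy fibre of $\gamma$, and there is an exact sequence*
$$\cdots\to\pi_{j+1}(\Gamma)\to\pi_j(\mathcal W)\xrightarrow{\operatorname{sol}_*}\pi_j(M)\xrightarrow{\gamma_*}\pi_j(\Gamma)\to\cdots.\tag{3.4}$$

**Proof.** The boundary value defines a fibration $\mathcal E\to K$, because $\partial D\subseteq N$ is a cofibration. As $K$ is convex, $\mathcal E$ is homotopy equivalent to the fibre over $0$. The map $e\mapsto(u-e)/|u-e|$ is an equivalence of this fibre with $\Gamma$.

The maps $(1-t+t\chi)p$ deform the constant map $p$ inside $\mathcal E$ to $\chi p$. Hence the composite $M^\circ\to\mathcal U\to\mathcal E$ corresponds to $\gamma$. Now apply Lemmas 3.1 and 3.2. □

To compute with (3.4), we compare $\gamma$ with the stabilization map $\iota$.

**Lemma 3.3.** *Let $n\ge3$, and let $M$ be $(k-1)$-connected, $k\ge1$. Up to weak equivalence there is an $(n+k-2)$-connected map $\sigma:\Gamma\to M^{st}$ with $\sigma\gamma\simeq\iota$.*

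**Proof.** Let $\Gamma'$ be defined like $\Gamma$, with target $(S^{n-1})^{st}$. By (F), the groups $\Pi_i=\pi_i((S^{n-1})^{st},S^{n-1})$ vanish for $i\le2n-3$. The obstructions to compressing an $r$-cell of $(\Gamma',\Gamma)$ into $\Gamma$ lie in $H^{i-r}(N,\partial D;\Pi_i)$ with $i\ge2n-2$. By (3.1), these groups vanish when $i-r>n-1-k$, which holds for $r\le n+k-2$. Thus $\Gamma\to\Gamma'$ is $(n+k-2)$-connected.

Fix a base point $p_0\in M^\circ$. Subtracting $\gamma(p_0)$ in the loop space $(S^{n-1})^{st}$ gives an equivalence
$$\Gamma'\simeq\operatorname{Map}_*(N/\partial D,(S^{n-1})^{st}).$$
The resulting map from $M^\circ$ is adjoint to a stable map $\mu:M^\circ\wedge(N/\partial D)\to S^{n-1}$. The cohomology class of $\mu$ is the difference class of the maps $(p,u)\mapsto\gamma(p)(u)$ and $(p,u)\mapsto\gamma(p_0)(u)$. On the product of a reduced cycle in $M^\circ$ and a relative cycle in $(N,\partial D)$, this class gives their linking number. So its slant product is, up to sign, the Alexander isomorphism (3.1). By (D), $\Gamma'\simeq M^{st}$, and under this equivalence the map from $M^\circ$ is $\iota$. □

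**Lemma 3.4.** *Let $T$ be a connected finite complex whose first nontrivial homotopy group is $\pi=\pi_k(T)$. Put $\ell=2k$ if $k$ is odd and $\pi$ is cyclic of odd order, and $\ell=2k-1$ otherwise. Then $\iota:T\to T^{st}$ is $\ell$-connected but not $(\ell+1)$-connected.*

**Proof.** By (F), $\iota$ is $(2k-1)$-connected. If $k=1$ and $\pi$ is not abelian, then $\iota$ is not injective on $\pi_1$, and we are done.

In all other cases, $H_k(T)=\pi$ is a nonzero finitely generated abelian group. The reduced homology of $D_rT$ vanishes below degree $rk$, so (S) gives
$$H_{2k}(T^{st},T)\cong(\pi\otimes\pi)\big/\big\langle a\otimes b-(-1)^kb\otimes a\big\rangle.\tag{3.5}$$
For even $k$, this group is nonzero, as one sees from a quotient $\mathbb Z/p$ of $\pi$. For odd $k$, it is nonzero if $\pi$ has a quotient $\mathbb Z/2$ or $(\mathbb Z/p)^2$. In these cases $\iota$ is not $2k$-connected.

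There remains the case where $k$ is odd and $\pi$ is cyclic of odd order. Then (3.5) vanishes. For $k\ge3$, the relative Hurewicz theorem shows that $\iota$ is $2k$-connected. For $k=1$, the map $\iota$ is bijective on $\pi_1$, and $\pi_2(T^{st})\cong H_2(T)$ because $\pi\otimes\mathbb Z/2=0$. By Hopf's theorem, the cokernel of $\pi_2(T)\to H_2(T)$ is $H_2(\pi)=0$. So again $\iota$ is $2k$-connected.

Finally, let $p$ be a prime dividing $|\pi|$. There are nonzero classes $a\in H_k(T;\mathbb Z/p)$ and $b\in H_{k+1}(T;\mathbb Z/p)$. Since $p$ is odd, $\tilde H_*(D_2T;\mathbb Z/p)$ is the graded symmetric square of $\tilde H_*(T;\mathbb Z/p)$. It contains the nonzero class $ab$ of degree $2k+1$. By (S), $\iota$ is not $(2k+1)$-connected. □

If $M$ is contractible or homotopy equivalent to $S^{n-1}$, put $\ell(M)=\infty$. Otherwise, let $\pi_k(M)$ be the first nontrivial homotopy group, and put
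$$\ell(M)=\begin{cases}2k,&k\text{ is odd and }\pi_k(M)\text{ is cyclic of odd order},\\2k-1,&\text{otherwise}.\end{cases}$$

**Theorem 3.2.** *Let $F$ be regular and $\ell=\ell(M)$. Then $\mathcal W$ is nonempty and path-connected, and $\pi_j(\mathcal W)=0$ for $j<\ell$. If $\ell<\infty$, then $\pi_\ell(\mathcal W)\ne0$.*

**Proof.** By Theorem 3.1, we must show that $\gamma$ is $\ell$-connected and, for finite $\ell$, not $(\ell+1)$-connected.

*Case 1: $M$ is not $(n-2)$-connected.* Then $n\ge3$ and $k\le n-2$, so $2k\le n+k-2$. By (3.1), $H_{n-2}(M)\cong H^1(N,\partial D)$ is torsion-free. Hence, if $\ell=2k$, then $k\le n-3$ and $2k+1\le n+k-2$.

For either value of $\ell$, the map $\sigma$ of Lemma 3.3 is therefore $(\ell+1)$-connected. Since $\sigma\gamma\simeq\iota$, the assertion follows from Lemma 3.4.

*Case 2: $M$ is $(n-2)$-connected.* Choose points $a_1,\dots,a_h$, one in each component of $N$ that does not contain $\partial D$. By (3.1),
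$$H^*(N,\partial D\cup\{a_1,\dots,a_h\};\pi)=0$$
for every abelian group $\pi$. As $S^{n-1}$ is a simple space, obstruction theory shows that evaluation at the points $a_i$ is a weak equivalence $\Gamma\to(S^{n-1})^h$.

Under this equivalence, $\gamma$ becomes $p\mapsto\big((a_i-p)/|a_i-p|\big)_i$, which is an isomorphism on $H_{n-1}$ by Alexander duality. The space $M$ is homotopy equivalent to a wedge of $h$ spheres $S^{n-1}$. For $n=2$ it is a disc with $h$ holes, and for $n\ge3$ this follows from the theorems of Hurewicz and Whitehead. With suitable generators, $\gamma$ is thus homotopic to the inclusion
$$S^{n-1}\vee\dots\vee S^{n-1}\subseteq S^{n-1}\times\dots\times S^{n-1}.\tag{3.6}$$
For $h\le1$ this is an equivalence, and $\ell=\infty$. For $h\ge2$ we have $k=n-1$ and $\ell=2k-1$. The remaining cells of the product have dimension at least $2k$, and the relative homology in degree $2k$ is nonzero. So (3.6) is $\ell$-connected and not $(\ell+1)$-connected. □

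## 4. Extension of Parametric Well-posedness for Quasivariational-like Inequalities

We now apply Section 3 to families.

**Theorem 4.1.** *Let $X$ be a real Banach space, let $K\subseteq\mathbb R^n$, $n\ge2$, and $\eta$ be as in Section 2, and let $F$ be regular with feasible set $M$. Then every parametrically well-posed family on every closed neighborhood retract $Y\subseteq X$ is extendable if and only if*
$$\dim X\le\ell(M).$$
*If this inequality fails, there is a nonextendable family on a sphere of dimension $\ell(M)$.*

**Proof.** Put $\ell=\ell(M)$.

"⇒" Suppose that $\dim X>\ell$. Let $Y$ be the unit sphere of an $(\ell+1)$-dimensional subspace, which is a neighborhood retract of $X$. By Theorem 3.2, some map $Y\to\mathcal W$ is not null-homotopic. By Lemma 2.2, it comes from a parametrically well-posed family that is not extendable.

"⇐" Let $r:U\to Y$ be a retraction of an open set. By Lemma 2.2, it suffices to show that $\Phi_f\circ r:U\to\mathcal W$ is null-homotopic. The set $U$ has the homotopy type of a CW complex [19]. If $\ell=\infty$, the assertion holds because $\mathcal W$ is weakly contractible.

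Let $m=\dim X\le\ell<\infty$. For $m\le1$, the components of $U$ are contractible and $\mathcal W$ is path-connected. For $m\ge2$, the space $\mathcal W$ is $(m-1)$-connected, so the obstructions lie in $H^j(U;\pi_j\mathcal W)$ with $j\ge m$. These groups vanish for an open subset of $\mathbb R^m$. □

**Remark 4.1.** Since $\ell(M)\ge1$, any two well-posed problems belong to one parametrically well-posed family on $\mathbb R$. In low dimensions the values of $\ell(M)$ are as follows.

| Space | Feasible set | $\ell(M)$ |
|---|---|---|
| $\mathbb R^2$ | at most one hole | $\infty$ |
| $\mathbb R^2$ | at least two holes | $1$ |
| $\mathbb R^3$ | simply connected, at most one cavity | $\infty$ |
| $\mathbb R^3$ | simply connected, at least two cavities | $3$ |
| $\mathbb R^3$ | not simply connected | $1$ |

The value $2k$ also occurs. A smooth regular neighborhood of $S^1\cup_3e^2$ in $\mathbb R^5$ has $\ell=2$, and it is a feasible set by Example 2.1.

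**Remark 4.2.** The obstructions are caused by the moving constraint. If $F\equiv K$, then $\mathcal W$ is contractible for every nonempty compact convex subset $K$ of a Banach space. To see this, embed $K$ affinely in Hilbert space. The maps $\alpha$ and $\beta$ of Lemma 3.1 identify $\mathcal W$, up to homotopy, with the space of self-maps of $K$ having one fixed point. Formula (3.3), with $b\circ P_K$ in place of $b$, retracts this space onto $K$.

The next result concerns individual families. Its first part says that the solution of a periodic well-posed family cannot wind around a hole of $M$.

**Theorem 4.2.** *Let $F$ be regular.*

(i) *A loop $s:S^1\to M^\circ$ is the solution map of a parametrically well-posed family on $S^1\subseteq\mathbb R^2$ if and only if it is null-homologous in $M$.*

(ii) *Let $n=2$, and let $Y$ be a closed neighborhood retract of $X$. A parametrically well-posed family on $Y$ is extendable if and only if its solution map extends to a continuous map $X\to M$.*

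**Proof.** (i) We have $\pi_1(\Gamma)\cong H_1(M)$, and $\gamma_*$ is the Hurewicz homomorphism. This follows from Lemma 3.3 in Case 1 of Theorem 3.2, and from (3.6) in Case 2. Necessity now follows from (3.4).

Conversely, let $s$ be null-homologous, and regard it as a loop of constant maps in $\mathcal U$. Its image in $\mathcal E$ is homotopic to the constant loop at $c|_N$. Lift this homotopy without moving the fixed point, using Lemma 3.2(ii). We obtain a loop in $\mathcal V$ with fixed point $s$. Lemmas 3.1 and 2.2 give the family.

(ii) Necessity follows from Lemma 2.1. For the converse, note that $M$ is aspherical and that $\Gamma$ is weakly equivalent to a torus or a point. By (3.4), $\mathcal W$ is aspherical and $\operatorname{sol}_*$ is injective on $\pi_1$.

If $\operatorname{sol}\circ\Phi_f$ extends over $X$, it is trivial on the fundamental groups of $Y$, and hence so is $\Phi_f$. Since $Y$ has CW homotopy type and $\mathcal W$ is path-connected and aspherical, $\Phi_f$ is null-homotopic. Lemma 2.2 applies. □

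We finish with an explicit nonextendable family, and with an example showing that Theorem 4.2(ii) fails in every higher dimension.

**Example 4.1.** Identify $\mathbb R^2$ with $\mathbb C$. Let $K$ be the closed disc of radius $5$ about $0$, and obtain $M$ from it by removing the open unit discs centered at $2$ and $-2$. Take $F$ from Example 2.1 and $\eta(u,v)=u-v$. Let $s:S^1\to M^\circ$ represent the commutator of the loops around the two holes.

On each component of $S^1\times\partial M$, the function $(u-s(x))/u$ has winding number zero in both variables. It therefore has a continuous logarithm $\theta(x,u)$, which we extend continuously to $S^1\times K$. Put
$$f(x,u,d)=\big\langle(u-s(x))e^{-\theta(x,u)},\,d\big\rangle.$$
For $u\in\partial M$, the point $v=0\in F(u)$ gives $f(x,u,u-v)=|u|^2>0$, so $u$ is not a solution. A point $u\in M^\circ$ is a solution exactly when $u=s(x)$. By Lemma 2.1, the family is parametrically well-posed on $S^1$. It is not extendable to $\mathbb R^2$, because $s$ is not contractible in $M$.

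**Example 4.2.** Let $n\ge3$ and let $M$ be homotopy equivalent to a circle, for instance a solid torus in $\mathbb R^3$. Then $\ell(M)=1$, so $\pi_1(\mathcal W)\ne0$. Since $\gamma_*$ is injective on $\pi_1(M)=\mathbb Z$, every element of $\pi_1(\mathcal W)$ comes from $\pi_2(\Gamma)$ in (3.4).

The connecting homomorphism is computed by lifting a homotopy that starts at a constant loop. By Lemma 3.2(ii), this can be done without moving the fixed point. Hence there is a parametrically well-posed family on $S^1$ whose members all have the same solution, and which is not extendable to $\mathbb R^2$.
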